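\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Past Descent Directions Recover the True Gradient\\ of Non-Linear Functions Below a Sharp Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary Strategies (ES) can estimate a gradient in $\R^N$ from the last descent direction and $P$ random directions. Meier, Mujika, Gauy and Steger proved that the cosine between this estimate and the gradient converges to $1$ for linear functions. For non-linear functions and a fixed learning rate $\eta$, the known guarantees stop at a value below $1$. We show that the cosine converges to $1$ in this case too, and we determine for which learning rates. If the Hessian is Lipschitz and bounded by $L$, and $\eta L<1-\sqrt{1-P/(N-1)}$, then the squared sine is summable for all quadratic and all strongly convex functions. Its expected time average vanishes for all such functions that are bounded below. These statements become false if $N-1$ is replaced by any number smaller than $N-3$. Further, at a minimum with Hessian $H$, we identify the critical learning rate as $P/(\tr H+N\lambda_{\min}(H))$, up to a relative error that vanishes when $P\ll N$ and $\lambda_{\max}(H)\ll\tr H$. Below it, the cosine almost surely converges to $1$. Above it, on the quadratic function with Hessian $H$, it almost surely does not.
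\end{abstract}

\section{Introduction}

Evolutionary Strategies optimize a function by measuring its slope along random directions \cite{nesterov,salimans}. When the number $P$ of directions is much smaller than the dimension $N$, the resulting estimate is poor: its squared cosine with the gradient is about $P/N$. Meier et al.\ \cite{meier} proposed to evaluate the previous estimate as an additional direction, so that information is carried from step to step. Their main theorem states that, for a linear function, the squared cosine reaches $1-\delta$ after an expected number of at most
\begin{equation}\label{eq:old}
\frac{N-1}{P}\bigl(1+\ln(1/\delta)\bigr)
\end{equation}
steps.

For a non-linear function, each parameter update turns the gradient and makes part of the stored information obsolete. Existing analyses \cite{meier,cheng} balance this loss against the gain from the new directions, one step at a time. This leads to an equilibrium value of the cosine below $1$. Our starting point is that the gradient cannot keep turning. Its rotation has to be paid for by the error of the estimate, by a change of the Hessian, or by the decrease of a bounded potential.

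We study the algorithm of \cite{meier} with plain gradient steps and a constant learning rate, and obtain three results.
\begin{itemize}
\item First, we extend the convergence theorem of \cite{meier} to functions with a bounded, Lipschitz Hessian, convex or not (Theorem~\ref{thm:rate}). No model for the change of the gradient is assumed. For linear functions we recover \eqref{eq:old} with the same constant.
\item Second, we show that the range of learning rates in this theorem is optimal, up to the difference between $N-1$ and $N-3$ (Proposition~\ref{prop:tight}).
\item Third, we locate the critical learning rate for each Hessian of large effective dimension (Theorem~\ref{thm:threshold}). It can exceed the worst-case rate by a power of $N$. Hence the estimate can become exact where the earlier guarantee on the cosine tends to $0$ with the dimension.
\end{itemize}

\section{Related Work}

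Surrogate gradients were used to guide ES in \cite{guided}. The scheme that we analyse is due to \cite{meier}. Besides \eqref{eq:old}, that paper computes the drift of the cosine for non-linear functions, under the simplifying assumption that the gradient turns by a given angle in a uniformly random direction.

The closest later work is by Cheng, Wu and Zhu \cite{cheng}, who call the scheme History-PRGF. For $L$-smooth functions, their one-step estimates for the cosine $X_t$ combine to
\[
\E[X_{t+1}^2]\ge p+(1-p)(1-\eta L)^2\,\E[X_t^2],\qquad p=\frac{P}{N-1}.
\]
They deduce optimization rates that are robust to the choice of $\eta$. As a guarantee on the squared cosine, this recursion saturates at
\begin{equation}\label{eq:plateau}
\frac{p}{1-(1-p)(1-\eta L)^2}<1 .
\end{equation}
For $\eta L=p/4$ and small $p$ this is about $2/3$. At the price of assuming a Lipschitz Hessian, we replace \eqref{eq:plateau} by $1$.

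Several other methods reuse directional information. SEGA \cite{sega} maintains a gradient estimate by sketching and uses it to reduce variance. Parfenov et al.\ \cite{parfenov} learn the mean of the search distribution and guarantee an alignment of constant order. Ryabchenko, Qian and Mou \cite{hints} give non-convex rates in terms of the angles between given hints and the gradient. Song et al.\ \cite{song} show that the mean-square stability of two-point methods is governed mainly by the trace of the Hessian. The trace enters Theorem~\ref{thm:threshold} through a similar second moment computation. The transition is a different one, however: our iterates converge on both sides of it, and only the quality of the estimate changes.

Our proofs borrow two ideas. The first is the classical monotonicity of the Rayleigh quotient along the power method. Relatedly, exact gradient descent aligns with the flattest direction at a minimum, see \cite{begout}. The second comes from stochastic persistence \cite{benaim,hening}, where growth rates transverse to an invariant set decide whether the set attracts or repels. From there we take the use of a small negative power as a supermartingale, and the combination of local attraction with accessibility.

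\section{Gradient Estimation}

We minimize $f:\R^N\to\R$. Throughout, we assume
\[
\|\nabla^2f(\theta)\|\le L,\qquad \|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le M\|\theta-\theta'\|
\]
in operator norm. We write $n=N-1$, $p=P/n$ and $\ell=\eta L$, and we assume $0<p\le1/2$ and $0<\ell<1$. As in \cite{meier,cheng}, finite differences are identified with directional derivatives. For $v\ne0$ we put $\hat v=v/\|v\|$.

\subsection{The Estimator}

Let $g_t=\nabla f(\theta_t)$. Fix a starting point with $g_0\neq0$ and any vector $\zeta_{-1}\neq0$. At time $t\ge0$, the algorithm evaluates $\hat\zeta_{t-1}$ and $P$ uniformly random orthonormal directions $\hat\epsilon^{\,i}_t$ orthogonal to it, and sets
\begin{equation}\label{eq:scheme}
\zeta_t=\ls g_t,\hat\zeta_{t-1}\rs\hat\zeta_{t-1}+\sum_{i=1}^P\ls g_t,\hat\epsilon^{\,i}_t\rs\hat\epsilon^{\,i}_t,\qquad \theta_{t+1}=\theta_t-\eta\zeta_t .
\end{equation}
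Equivalently, $\zeta_t$ is the projection of $g_t$ on the span of $\zeta_{t-1}$ and the columns of an independent standard Gaussian matrix $\Xi_t\in\R^{N\times P}$. Let $\F_t$ be generated by $\Xi_0,\dots,\Xi_t$. Since $\|g_{t+1}-g_t\|\le\ell\|g_t\|$, the vectors $g_t$ and $\zeta_t$ almost surely never vanish. We study
\[
X_t=\ls\hat g_t,\hat\zeta_t\rs,\qquad Y_t=1-X_t^2=\frac{\|g_t-\zeta_t\|^2}{\|g_t\|^2}.
\]
Thus $X_t\to1$ means that the \emph{relative} error of the estimate vanishes. The random directions capture a Beta distributed share of the missing part of the gradient:
\begin{equation}\label{eq:beta}
Y_{t+1}=(1-B_{t+1})\sin^2\angle(g_{t+1},\zeta_t),\qquad B_{t+1}\sim\mathrm{Beta}\bigl(\tfrac P2,\tfrac{n-P}2\bigr).
\end{equation}
Here $B_{t+1}$ is independent of $\F_t$, with mean $p$ and variance $2p(1-p)/(n+2)$.

\subsection{The Rotation of the Gradient in One Step}

Consider first exact gradient descent on a quadratic function with Hessian $H$. The gradients follow the power method for $I-\eta H$. Whenever they turn, their Rayleigh quotient with respect to $H$ decreases. Since this quotient is bounded, the turning has to die out. The next proposition makes this argument robust to inexact steps and to a changing Hessian.

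\begin{proposition}[Cost of a rotation]\label{prop:rotation}
Let $\omega_t=\sin\angle(g_t,g_{t+1})$ and $R_t=\eta\ls\hat g_t,\nabla^2f(\theta_t)\hat g_t\rs$. Then
\[
\omega_t^2\le\Bigl(\frac{\ell}{1-\ell}\Bigr)^2Y_t+\frac{R_t-R_{t+1}+\eta M\|\theta_{t+1}-\theta_t\|}{1-\ell}.
\]
\end{proposition}

The direct bound is $\omega_t^2\le\ell^2$. Up to a telescoping term and the variation of the Hessian, the proposition gains the factor $Y_t$. All proofs are in the appendix.

\subsection{Iterative Gradient Estimation for Non-Linear Functions}

Rotation causes estimation error, and by Proposition~\ref{prop:rotation} estimation error permits rotation. Our first theorem says when this feedback loop contracts.

\begin{theorem}[Convergence rate for non-linear functions]\label{thm:rate}
Assume $\eta L<1-\sqrt{1-p}$, that is, $\chi:=(1-p)/(1-\ell)^2<1$. For a stopping time $\tau\le\infty$ define, with $0\cdot\infty=0$,
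\[
S(\tau)=\frac1{1-\chi}\Bigl(3+\frac ML\,\E\sum_{t<\tau}\|\theta_{t+1}-\theta_t\|\Bigr).
\]
Then $\E\sum_{t<\tau}(1-X_t^2)\le S(\tau)$. Moreover, let $0<\delta<1$ and $T=\inf\{t\ge0:X_t^2\ge1-\delta\}$. Then
\[
\E[T]\le\frac{N-1}{P}\Bigl(\sqrt{1+\ln(1/\delta)}+\sqrt{8\eta L\,S(T)/\delta}\Bigr)^2 .
\]
\end{theorem}

For a linear function we can take $M=0$ and let $L\to0$, which gives \eqref{eq:old}. In general, the path length in $S$ has simple bounds.

\begin{corollary}\label{cor:classes}
Assume $\eta L<1-\sqrt{1-p}$ and let $\Delta=f(\theta_0)-\inf f$.
\begin{enumerate}
\item[(a)] If $f$ is quadratic, convex or not, then $\sum_{t\ge0}\E[1-X_t^2]\le3/(1-\chi)$.
\item[(b)] If $\|\nabla f\|^2\ge2\lambda(f-\inf f)$ for some $\lambda>0$, in particular if $f$ is $\lambda$-strongly convex, then
\[
\sum_{t\ge0}\E[1-X_t^2]\le\frac{3+5(M/L)\sqrt{2\Delta/\lambda}}{1-\chi}.
\]
\item[(c)] If $f$ is bounded below, then for every $k\ge1$
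\[
\frac1k\sum_{t<k}\E[1-X_t^2]\le\frac1{1-\chi}\Bigl(\frac3k+\frac ML\sqrt{\frac{2\eta\Delta}{k}}\Bigr).
\]
\end{enumerate}
In cases (a) and (b), $X_t\to1$ almost surely.
\end{corollary}

If $\eta L\le p/4$, then $1-\chi\ge p/2$. The total error over an infinite run on a quadratic function is then at most $6(N-1)/P$. This is the same order as for a linear function.

The condition of Theorem~\ref{thm:rate} is essentially necessary if only $L$ is known, see Section~\ref{sec:examples}. For a given Hessian, much larger learning rates can work. The second theorem identifies them.

\begin{theorem}[Critical learning rate]\label{thm:threshold}
Let $\theta^*$ be a local minimizer whose Hessian $H$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$. Put
\[
\eta_*=\frac{P}{\tr H+N\lambda_1},\qquad \rho=p+\frac{\eta\lambda_N}{P}.
\]
\begin{enumerate}
\item[(a)] If $\eta\le(1-\rho)\eta_*$, then almost surely on the event $\theta_t\to\theta^*$,
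\[
X_t\to1\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\|g_{t+1}\|}{\|g_t\|}\le1-\eta\lambda_1 .
\]
If $f$ is strongly convex, this event has probability one.
\item[(b)] There is an absolute constant $C_0$ with the following property. If $f$ is quadratic, $\zeta_{-1}$ is not parallel to $g_0$, $C_0\rho\le1/2$ and $\eta\ge(1+C_0\rho)\eta_*$, then $\Pr[X_t\to1]=0$.
\end{enumerate}
\end{theorem}

For $\eta$ of order $\eta_*$ we have $\rho=O(P/N+\lambda_N/\tr H)$. So, within our standing range $\eta L<1$, the transition is sharp whenever $P\ll N$ and the effective dimension $\tr H/\lambda_N$ is large. No spectral gap is required. The factor $1-\eta\lambda_1$ in (a) is that of exact gradient descent with the same learning rate.

The proof linearizes \eqref{eq:scheme} around the states in which the estimate is exact and is an eigenvector of $H$. To leading order, one step near the lowest eigenvector has three effects on a suitable squared error. The new directions remove a share $p$ of it. The shrinking of the gradient adds a share $2\eta\lambda_1$. The sampling noise, which is spread evenly over all eigenvectors, adds a share $\eta(\tr H/N-\lambda_1)$. These effects balance at $\eta_*$. Part (b) needs more than this second moment balance. We show that the \emph{logarithm} of the error grows, and that it does so near every eigenvector.

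\section{Examples}\label{sec:examples}

\subsection{Isotropic Curvature}

The simplest quadratic function is essentially the worst case for Theorem~\ref{thm:rate}.

\begin{proposition}[The range of learning rates is optimal]\label{prop:tight}
Let $f(\theta)=\frac L2\|\theta\|^2$ and $P<N-3$, and let $\zeta_{-1}$ not be parallel to $g_0$. If $\eta L>1-\sqrt{1-P/(N-3)}$, then $\inf_t\E[1-X_t^2]>0$ and $\Pr[X_t\to1]=0$.
\end{proposition}

\subsection{A Decaying Spectrum}

Let $f$ be quadratic with eigenvalues $L/\sqrt i$ for $i=1,\dots,N$, and let $P\le\sqrt N$. Then $\tr H\sim2L\sqrt N$ and $N\lambda_1=L\sqrt N$, so both terms in $\eta_*$ matter. By Theorem~\ref{thm:threshold}, the transition occurs at
\[
\eta=(1+o(1))\frac{P}{3L\sqrt N}.
\]
This exceeds the worst-case rate by a factor of order $\sqrt N$. At $\eta=\eta_*/2$, the guarantee \eqref{eq:plateau} is $O(N^{-1/2})$, whereas the squared cosine converges to $1$.

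\section{Conclusion}

Convergence to the true gradient, which \cite{meier} proved for linear functions, persists for non-linear functions at constant learning rates. We determined the admissible rates in the worst case, and asymptotically for each Hessian of large effective dimension. Our results concern the quality of the estimate under exact directional derivatives. They do not cover evaluation noise, and we do not claim a better worst-case query complexity for optimization. Theorem~\ref{thm:threshold}(a) gives no bound on the time needed for alignment. Finding such a bound up to $\eta_*$ remains open, as does describing the cosine above $\eta_*$.

\begin{thebibliography}{99}

\bibitem{nesterov} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem{salimans} T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

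\bibitem{meier} F. Meier, A. Mujika, M. M. Gauy, and A. Steger. Improving gradient estimation in evolutionary strategies with past descent directions. arXiv:1910.05268, 2019.

\bibitem{cheng} S. Cheng, G. Wu, and J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2107.10110.

\bibitem{guided} N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein. Guided evolutionary strategies: augmenting random search with surrogate gradients. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{sega} F. Hanzely, K. Mishchenko, and P. Richt\'arik. SEGA: variance reduction via gradient sketching. arXiv:1809.03054, 2018.

\bibitem{parfenov} V. Parfenov, G. Evseev, A. Veprikov, N. Bushkov, S. Moiseev, and A. Beznosikov. Zero-order optimization for LLM fine-tuning via learnable direction sampling. arXiv:2602.13659, 2026.

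\bibitem{hints} A. Ryabchenko, J. Qian, and W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.

\bibitem{song} M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

\bibitem{begout} P. B\'egout, J. Bolte, T. Mariotti, and F. Silva. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213, 2026.

\bibitem{benaim} M. Bena\"im. Stochastic persistence. arXiv:1806.08450, 2018.

\bibitem{hening} A. Hening and D. H. Nguyen. Coexistence and extinction for stochastic Kolmogorov systems. arXiv:1704.06984, 2017.

\bibitem{lovasz} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.

\end{thebibliography}

\appendix

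\section{Proof of Theorems}

Let $G_t=\eta\int_0^1\nabla^2f(\theta_t-s\eta\zeta_t)\,\mathrm ds$. This matrix is symmetric and $\F_t$-measurable, and $\|G_t\|\le\ell$. Since $\ls g_t,\zeta_t\rs=\|\zeta_t\|^2$, Taylor's formula and \eqref{eq:beta} give
\begin{equation}\label{eq:basic}
g_{t+1}=g_t-G_t\zeta_t,\qquad f(\theta_{t+1})\le f(\theta_t)-\tfrac\eta2\|\zeta_t\|^2,\qquad \E\bigl[\|\zeta_{t+1}\|^2\mid\F_t\bigr]\ge p\|g_{t+1}\|^2 .
\end{equation}
We abbreviate $j=\ell/(1-\ell)$, so that $1+j=1/(1-\ell)$.

\subsection{Proof of Proposition \ref{prop:rotation}}

Drop the index $t$ and rescale so that $\|g\|=1$. Then $\|g-\zeta\|=\sqrt Y$. Write the next gradient as $g'=g-G\zeta=ag-q$, where $a=1-\ls g,G\zeta\rs>0$ and $q$ is the part of $G\zeta$ orthogonal to $g$. Then $\omega=\|q\|/\|g'\|$ and $a\le\|g'\|$. Let $h=\ls g,Gg\rs$ and $h'=\ls\hat g',G\hat g'\rs$. We have
\[
\ls q,Gg\rs=\|q\|^2+\ls q,G(g-\zeta)\rs\ge\|q\|^2-\ell\sqrt Y\|q\|,
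\]
and therefore
\[
\|g'\|^2(h'-h)=-2a\ls q,Gg\rs+\ls q,(G-hI)q\rs\le-(2a+h-\ell)\|q\|^2+2a\ell\sqrt Y\|q\| .
\]
The vector $2\zeta-g$ is a reflection of $g$ and has norm $1$. Hence $2a+h=2-\ls g,G(2\zeta-g)\rs\ge2-\ell$. Dividing by $\|g'\|^2$ gives
\[
h-h'\ge2(1-\ell)\bigl(\omega^2-j\sqrt Y\omega\bigr)\ge(1-\ell)(\omega^2-j^2Y).
\]
Finally, $|h-R_t|$ and $|h'-R_{t+1}|$ are both at most $\eta M\|\theta_{t+1}-\theta_t\|/2$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

By monotone convergence we may assume that $\tau$ is bounded. Put
\[
\Sigma=\E\sum_{t<\tau}Y_t,\qquad\Omega=\E\sum_{t<\tau}\omega_t^2,\qquad\Gamma=\frac ML\,\E\sum_{t<\tau}\|\theta_{t+1}-\theta_t\| .
\]
Summing Proposition~\ref{prop:rotation} and using $|R_t|\le\ell$ yields
\begin{equation}\label{eq:Omega}
\Omega\le j^2\Sigma+j(2+\Gamma).
\end{equation}
The sine of the angle between lines satisfies the triangle inequality. So \eqref{eq:beta} implies, for every $b>0$,
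\begin{equation}\label{eq:track}
\E[Y_{t+1}\mid\F_t]\le(1-p)(\sqrt{Y_t}+\omega_t)^2\le(1-p)\bigl((1+b)Y_t+(1+1/b)\omega_t^2\bigr).
\end{equation}
Take $b=j$ and sum over $t<\tau$. With $Y_0\le1$ and \eqref{eq:Omega}, we obtain
\[
\Sigma\le1+(1-p)(1+j)^2\Sigma+(1-p)(1+j)(2+\Gamma)\le\chi\Sigma+3+\Gamma .
\]
This is the first claim, $\Sigma\le S(\tau)$. Inserting it in \eqref{eq:Omega}, and using $j+1-\chi=(p-\ell)/(1-\ell)^2$, gives
\begin{equation}\label{eq:Omega2}
(1-p)\Omega\le(1-p)\,j\,(j+1-\chi)S(\tau)\le jp\,S(\tau).
\end{equation}

For the second claim, fix $a\in(0,1)$ and take $b=ap/(1-p)$ in \eqref{eq:track}. Then
\[
\E[Y_{t+1}\mid\F_t]\le\bigl(1-(1-a)p\bigr)Y_t+\frac{1-p}{ap}\,\omega_t^2 .
\]
Let $\psi(y)=y/\delta$ for $y\le\delta$ and $\psi(y)=1+\ln(y/\delta)$ for $y\ge\delta$. This function is concave and non-negative. For $t<T$ we have $Y_t>\delta$, and the tangent at $Y_t$ gives
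\[
\E[\psi(Y_{t+1})\mid\F_t]\le\psi(Y_t)-(1-a)p+\frac{1-p}{ap\delta}\,\omega_t^2 .
\]
We may assume $S(T)<\infty$. Sum up to $\tau=\min\{T,k\}$, apply \eqref{eq:Omega2} and let $k\to\infty$. With $\alpha=1+\ln(1/\delta)$ and $\beta=jS(T)/\delta$, we get
\[
p\,\E[T]\le\frac{\alpha+\beta/a}{1-a}.
\]
For $a=\sqrt\beta/(\sqrt\alpha+2\sqrt\beta)$, the right side is at most $(\sqrt\alpha+2\sqrt\beta)^2$. As $\ell<1/2$, we have $j\le2\ell$, and the claim follows. \qed

\subsection{Proof of Corollary \ref{cor:classes}}

Part (a) is the case $M=0$. For (c), note that $\sum_t\|\theta_{t+1}-\theta_t\|^2\le2\eta\Delta$ by \eqref{eq:basic}, and apply the Cauchy--Schwarz inequality.

For (b), let $D_t=\|g_t-\zeta_t\|$ and $b=1-\sqrt{1-p}>\ell$. The distance of $g_{t+1}$ from the line through $\zeta_t$ is at most $D_t+\ell\|\zeta_t\|$. By \eqref{eq:beta} and Jensen's inequality, $\E[D_{t+1}\mid\F_t]\le(1-b)(D_t+\ell\|\zeta_t\|)$. Hence
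\[
\sum_{t<k}\E D_t\le\frac{\|g_0\|}{\ell}+\sum_{t<k}\E\|\zeta_t\| .
\]
Since $X_t(1-X_t)\le Y_t/2\le\sqrt{Y_t}/2$, we also have $\|\zeta_t\|\le\|\zeta_t\|^2/\|g_t\|+D_t/2$. Together,
\[
\eta\sum_{t<k}\E\|\zeta_t\|\le2\eta\sum_{t<k}\E\frac{\|\zeta_t\|^2}{\|g_t\|}+\frac{\|g_0\|}{L}.
\]
Let $\Delta_t=f(\theta_t)-\inf f$. By \eqref{eq:basic} and the assumption on $f$,
\[
\sqrt{\Delta_t}-\sqrt{\Delta_{t+1}}\ge\frac{\eta\|\zeta_t\|^2}{4\sqrt{\Delta_t}}\ge\frac{\sqrt{2\lambda}}4\cdot\frac{\eta\|\zeta_t\|^2}{\|g_t\|}.
\]
So the first term is at most $4\sqrt{2\Delta/\lambda}$. Smoothness gives $\|g_0\|^2\le2L\Delta$, which also implies $\lambda\le L$. So the second term is at most $\sqrt{2\Delta/\lambda}$. Theorem~\ref{thm:rate} now gives (b). In cases (a) and (b), $\sum_tY_t$ is almost surely finite, and thus $X_t\to1$. \qed

\subsection{Proof of Proposition \ref{prop:tight}}

Here $g_{t+1}=(1-\ell)\zeta_t+(g_t-\zeta_t)$, and the two summands are orthogonal. Hence \eqref{eq:beta} becomes
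\[
\frac1{Y_{t+1}}=\frac{1+(1-\ell)^2(1/Y_t-1)}{1-B_{t+1}} .
\]
We have $\E[(1-B_t)^{-1}]=(1-P/(N-3))^{-1}<(1-\ell)^{-2}$, and $\E[1/Y_0]<\infty$. So $\E[1/Y_t]$ is bounded. Jensen's inequality gives the first claim. Fatou's lemma gives $\liminf_t1/Y_t<\infty$ almost surely, which is the second. \qed

\subsection{Linearization Around the Aligned States}

From now on we work in the setting of Theorem~\ref{thm:threshold}. Let $G=\eta H$, with eigenvalues $\mu_i=\eta\lambda_i\in(0,1)$. Constants $C$ are absolute. Constants $C',c'>0$, and those hidden in $O(\cdot)$, may depend on $f$, $\eta$, $N$, $P$ and a fixed number $m$ of steps. All of them may change from line to line.

The \emph{state} at time $t$ is the pair $u_t=\hat\zeta_t$, $e_t=(g_t-\zeta_t)/\|\zeta_t\|$. It satisfies $e_t\perp u_t$ and $Y_t=\|e_t\|^2/(1+\|e_t\|^2)$. Put $h_t=\ls u_t,G_tu_t\rs$. By \eqref{eq:basic}, $g_{t+1}$ is a positive multiple of $u_t+d_t$, with $d_t\perp u_t$ as below. So \eqref{eq:scheme} reads
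\begin{equation}\label{eq:state}
d_t=\frac{e_t-(G_t-h_tI)u_t}{1-h_t},\quad z_t=\Pi_td_t,\quad u_{t+1}=\frac{u_t+z_t}{\sqrt{1+\|z_t\|^2}},\quad e_{t+1}=\frac{d_t-z_t}{\sqrt{1+\|z_t\|^2}} .
\end{equation}
Given $\F_t$, the matrix $\Pi_t$ is the projection on a uniform $P$-dimensional subspace of $u_t^\perp$. Define
\[
w_t=Gu_t-\ls u_t,Gu_t\rs u_t,\qquad x_t=(w_t,e_t).
\]
Then $x_t=0$ exactly if the estimate is correct and is an eigenvector of $G$.

Let $v$ be a unit eigenvector of $G$ with eigenvalue $\mu$. Put $r=1-\mu$ and $K=G-\mu I$. The \emph{linear chain at $v$} is the Markov chain $(\tilde x_i)$ on $\mathrm{range}(K)\times v^\perp$ that moves from $x=(w,e)$ to
\begin{equation}\label{eq:linear}
x^+=(w+K\Pi d,\;d-\Pi d),\qquad d=(e-w)/r ,
\end{equation}
where $\Pi$ projects on a fresh uniform $P$-dimensional subspace of $v^\perp$. Up to isometry, this chain depends on $v$ only through $\mu$.

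\begin{lemma}\label{lem:coupling}
For every $m$ there is $\eps>0$ such that the following holds. Suppose that $\|x_t\|\le\eps$, and that $\|G_s-G\|\le\gamma\le\eps$ for all $s\ge t$, where $\gamma$ is $\F_t$-measurable. Then $u_t$ is within $C'\|x_t\|$ of a unit eigenvector $v$ of $G$. Moreover, there is a linear chain at $v$, with an $\F_t$-measurable starting point, such that for $0\le i\le m$
\[
\|u_{t+i}-v\|\le C'(\|x_t\|+\gamma),\qquad\|x_{t+i}-\tilde x_i\|\le C'(\|x_t\|^2+\gamma).
\]
\end{lemma}

For small $\eps$ the eigenvalue of $v$ is uniquely determined. We call it the \emph{label} of the state.

\begin{proof}
In an eigenbasis, $\|w_t\|^2=\sum_iu_{t,i}^2(\mu_i-\ls u_t,Gu_t\rs)^2$. So some eigenvalue $\mu$ is within $\|w_t\|$ of $\ls u_t,Gu_t\rs$, and the part of $u_t$ outside its eigenspace is $O(\|w_t\|)$. Let $v$ be the normalized projection of $u_t$ on that eigenspace. Put $a=\|x_t\|+\gamma$. By induction on \eqref{eq:state}, the vectors $u_s-v$, $e_s$ and $d_s$ are $O(a)$ for $t\le s\le t+m$. As $v$ is an eigenvector,
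\[
h_s=\mu+O(a^2+\gamma),\qquad w_s=Ku_s+O(a^2),\qquad d_s=(e_s-w_s)/r+O(a^2+\gamma).
\]
Let $O_s$ be the plane rotation that takes $v$ to $u_s$, and let $\tilde\Pi_s=O_s^\top\Pi_sO_s=\Pi_s+O(a)$. Given $\F_t$, these are independent uniform projections in $v^\perp$. By \eqref{eq:state},
\[
w_{s+1}=w_s+K\tilde\Pi_sd_s+O(a^2),\qquad e_{s+1}=d_s-\tilde\Pi_sd_s+O(a^2).
\]
So $x_s$ satisfies \eqref{eq:linear} up to errors $O(a^2+\gamma)$. Drive the linear chain by the $\tilde\Pi_s$, and start it at $(Ku_t,\,e_t-\ls e_t,v\rs v)=x_t+O(a^2)$.
\end{proof}

Let $d^+$ be the vector $d$ that belongs to $x^+$. The linear chain satisfies
\begin{equation}\label{eq:observe}
\|x^+\|\le C'\|x\|,\qquad\|x\|\le C'(\|d\|+\|d^+\|).
\end{equation}
For the second bound, use in turn $\|e^+\|\le\|d\|$, $w^+=e^+-rd^+$, $w=w^+-K\Pi d$ and $e=w+rd$.

We split a step into its mean and its noise:
\[
x^+=\bar x+(K\xi,-\xi),\qquad\bar x=(w+pKd,\,(1-p)d),\qquad\xi=\Pi d-pd .
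\]
If $\|d\|=1$, rotational invariance gives
\begin{equation}\label{eq:noise}
\xi=(B-p)d+\sqrt{B(1-B)}\,\phi ,
\end{equation}
where $B$ is distributed as in \eqref{eq:beta}, and $\phi$ is independent and uniform on the unit sphere of $\{v,d\}^\perp$. Consequently, on $v^\perp$ and for every $d$,
\begin{equation}\label{eq:cov}
\E[\xi\xi^\top]=\beta\bigl(\|d\|^2I+(1-\tfrac2n)dd^\top\bigr),\qquad\beta=\frac{\E[B(1-B)]}{n-1}=\frac{p(1-p)\,n}{(n+2)(n-1)} .
\end{equation}
In particular, $\E\|\xi\|^2=p(1-p)\|d\|^2$.

\subsection{A Potential for the Linear Chain}

Diagonalize $K$ on $v^\perp$, with eigenvalues $k_1,\dots,k_n\in(-\mu,1)$. Let $K_+$ be the positive part of $K$, and put
\[
c=\frac{1+r+p}{2p},\qquad Q=I+cK_+\ \text{ on }v^\perp,\qquad\kappa=2\max\{p-\mu,0\}.
\]

\begin{lemma}\label{lem:form}
There is a positive semidefinite quadratic form $U$ with the following properties.
\begin{enumerate}
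\item[(i)] $U(K\xi,-\xi)=\ls\xi,Q\xi\rs$ for all $\xi\in v^\perp$.
\item[(ii)] $U(x)-U(\bar x)\le\min\{\kappa\|d\|^2,\,16p\,U(x)\}$, and $U(x)+\|d\|^2$ is positive definite.
\item[(iii)] If $\mu=\mu_1$, then $U$ is positive definite and $U(\bar x)-U(x)\le\bigl((1-p)^2-r^2+p^2/2\bigr)\|d\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We set $U=\sum_iU_i(w_i,e_i)$, and we drop the index $i$ from $k_i,w_i,e_i,d_i$.

\emph{Coordinates with $k\ge0$.} Let $U_i=e^2-ew+(c-1)w^2/k$. If $k=0$, then $w=0$ and we read this as $U_i=e^2$. Since $c-1\ge1/2$ and $k<1$,
\begin{equation}\label{eq:definite}
U_i\ge\tfrac12e^2+\tfrac12(e-w)^2\ge\tfrac12r^2d^2 .
\end{equation}
Clearly $U_i(k\xi,-\xi)=(1+ck)\xi^2$. Substitute $e=w+rd$ in $U_i(\bar x)-U_i(x)$. The coefficient of $wd$ is $2p(c-1)-(1-p)-r=0$, and what remains is
\begin{equation}\label{eq:meanstep}
U_i(\bar x)-U_i(x)=\Bigl((1-p)^2-r^2+\frac{kp(p-\mu)}2\Bigr)d^2=-(p-\mu)\Bigl(2-p-\mu-\frac{kp}2\Bigr)d^2 .
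\end{equation}
The last bracket lies in $(0,2)$, so \eqref{eq:meanstep} is at least $-\kappa d^2$. If $\kappa>0$, then $r\ge1/2$, and \eqref{eq:definite} gives $\kappa d^2\le16p\,U_i$.

\emph{Coordinates with $k<0$.} The polynomial $(\nu-1)(r\nu-1+p)+kp\nu$ equals $kp<0$ at $\nu=1$, and $p(\mu+k)/r>0$ at $\nu=1/r$. Take a root $\nu\in(1,1/r)$ and put $b=p/(r\nu-1)$. Then
\[
p+b=\nu rb,\qquad(\nu-1)(1+b)=-\nu kb\neq0 .
\]
Let $\varphi(x)=(1+b)w/k+be$. These two identities give
\[
\varphi(\bar x)=(1+b)w/k+(p+b)d=\nu\varphi(x).
\]
Set $U_i=\varphi^2$. Then $U_i(k\xi,-\xi)=\xi^2$ and $U_i(\bar x)\ge U_i(x)$. If $U_i=0$ and $d=0$, the last display forces $w=0$, and then $e=0$.

Summing over the coordinates proves (i) and (ii). If $\mu=\mu_1$, all $k_i$ are non-negative, and (iii) follows from \eqref{eq:definite} and \eqref{eq:meanstep}.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
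If $\eta\le(1-\rho)\eta_*$ and $\mu=\mu_1$, then $\E\|\tilde x_m\|\le\|\tilde x_0\|/4$ for all large $m$ and all $\tilde x_0$.
\end{lemma}

\begin{proof}
Since $n\ge2$, we have $c\beta\le(1+p/2)(1-p)/n\le1/n$. Also $K_+=K$ and $\tr K=\tr G-N\mu_1$. By \eqref{eq:cov},
\[
\E\ls\xi,Q\xi\rs\le\Bigl(p(1-p)+\frac{\tr G-N\mu_1+\mu_N}{n}\Bigr)\|d\|^2 .
\]
Now $\E U(x^+)=U(\bar x)+\E\ls\xi,Q\xi\rs$ and $1-r^2\le2\mu_1$. So Lemma~\ref{lem:form}(iii) yields
\[
\E U(x^+)-U(x)\le p\Bigl(-1+\frac p2+\frac{\tr G+N\mu_1+\mu_N}{P}\Bigr)\|d\|^2=p\Bigl(\frac\eta{\eta_*}+\rho-1-\frac p2\Bigr)\|d\|^2\le-\frac{p^2}2\|d\|^2 .
\]
By \eqref{eq:observe}, two steps multiply $\E U$ by at most $1-c'$. As $U$ is positive definite, the claim follows.
\end{proof}

\begin{lemma}[Expansion]\label{lem:expand}
Let $C_0$ be a large enough absolute constant. If $C_0\rho\le1/2$ and $\eta\ge(1+C_0\rho)\eta_*$, then for every eigenvalue $\mu$ we have $\E\ln(\|\tilde x_m\|/\|\tilde x_0\|)\to\infty$ as $m\to\infty$, uniformly in $\tilde x_0\ne0$.
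\end{lemma}

\begin{proof}
Note that $1/n\le p\le\rho$, and that $\rho$ is as small as we like when $C_0$ is large. The constants $C$ below do not depend on $C_0$. Write $A=U(\bar x)$. By Lemma~\ref{lem:form}(ii), $U(x)\le2A$. The main task is to show, for $U(x)>0$, that
\begin{equation}\label{eq:logdrift}
\E\ln U(x^+)\ge\ln U(x)+\rho\min\{1,\,p\|d\|^2/A\}.
\end{equation}
For $d=0$ this follows from Lemma~\ref{lem:form}(ii). By scaling, we may thus assume $\|d\|=1$. The same lemma then gives
\begin{equation}\label{eq:loss}
\ln(U(x)/A)\le\min\{\kappa/A,\,32p\}.
\end{equation}

\emph{Step 1: size of the noise.} Let $q=\|Q\|$, let $W$ be the trace of $Q$ on $\{v,d\}^\perp$, and let $\sigma=\beta W$. We have $q\le1+2\mu_N/p\le2\rho n$. So $W\ge(1-2\rho)\tr Q$ and $2q/W\le C\rho$. Further, $\beta\ge(1-2\rho)p/n$ and $pc\ge1-\mu/2$. Therefore
\[
\sigma\ge(1-4\rho)\Bigl(p+\bigl(1-\tfrac\mu2\bigr)\frac{\tr K_+}n\Bigr)\ge\frac p2 .
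\]
If $\mu<p$, the assumption on $\eta$ and $\mu\ge\mu_1$ give
\[
\frac{\tr K_+}n\ge\frac{\tr G-N\mu}{n}\ge\frac{(1+C_0\rho)P-2N\mu}n\ge p-2\mu+(C_0-2)\rho p .
\]
Hence $\sigma\ge(1-5\rho)(\kappa+(C_0-2)\rho p)\ge\kappa+(C_0-15)\rho p$. If $\mu\ge p$, then $\kappa=0$ and $\sigma\ge p/2\ge C_0\rho p$. In both cases, $\sigma_0=\min\{\sigma,3p\}$ satisfies
\begin{equation}\label{eq:sigma}
\sigma_0\ge p/2,\qquad\sigma_0\ge\kappa+(C_0-15)\rho p .
\end{equation}

\emph{Step 2: a lower bound on the drift.} Write $U(x)=\|Fx\|^2$ with $F$ linear, and put $J\xi=F(K\xi,-\xi)$. Then $J^\top J=Q$. By \eqref{eq:noise},
\[
U(x^+)=\bigl\|y+\sqrt{B(1-B)}\,J\phi\bigr\|^2,\qquad y=F\bar x+(B-p)Jd .
\]
Almost surely $y\neq0$. Let $V=B(1-B)W/(n-1)$, so that $\E V=\sigma$. Lemma~\ref{lem:sphere}, applied conditionally on $B$, gives
\[
\E\ln U(x^+)\ge\E\ln\|y\|^2+(1-C\rho)\,\E\ln(1+V/\|y\|^2).
\]
Projecting $y$ on $F\bar x$ shows that $\|y\|\ge\sqrt A\,|1+s(B-p)|$ for some $s$ with $s^2\le q/A$. Since $q\operatorname{Var}B\le4\rho p$, Lemma~\ref{lem:betalog} gives
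\[
\E\ln\|y\|^2\ge\ln A-C\min\{1,\rho p/A\}.
\]
For the other term, let $\E^*$ denote the expectation with density $V/\sigma$. Under $\E^*$, the variable $B$ has the law $\mathrm{Beta}(\frac P2+1,\frac{n-P}2+1)$. So $0\le\E^*[B-p]\le2/n$, $\E^*(B-p)^2\le10p/n$ and $\E^*B\le3p$. Hence
\begin{equation}\label{eq:biased}
\E^*V\le4\sigma,\qquad\E^*\|y\|^2\le A^*:=A+6\sqrt{A\rho p}+20\rho p .
\end{equation}
By Jensen's inequality,
\[
\E\ln\Bigl(1+\frac V{\|y\|^2}\Bigr)=\sigma\,\E^*\!\int_0^1\frac{\mathrm ds}{\|y\|^2+sV}\ge\int_0^1\frac{\mathrm ds}{A^*/\sigma_0+4s}=:\mathcal I .
\]
Together with \eqref{eq:loss}, we obtain
\begin{equation}\label{eq:net}
\E\ln U(x^+)-\ln U(x)\ge(1-C\rho)\,\mathcal I-C\min\{1,\rho p/A\}-\min\{\kappa/A,32p\}.
\end{equation}

\emph{Step 3: three ranges of $A$.} Put $a_0=10^{-4}$, and let $\rho\le a_0$ be small.
\begin{itemize}
\item If $A\le\sqrt\rho\,p$, then $A^*/\sigma_0\le54\sqrt\rho$. So $\mathcal I\ge\frac14\ln(1+4/(54\sqrt\rho))$, and \eqref{eq:net} is at least $1$.
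\item If $\sqrt\rho\,p<A\le a_0$, then $A^*\le27A$. So $\mathcal I\ge\frac1{58}\min\{1,p/A\}$. The two subtracted terms add up to at most $(C\sqrt\rho+32a_0)\min\{1,p/A\}$. Thus \eqref{eq:net} is at least $\frac1{100}\min\{1,p/A\}$.
\item If $A>a_0$, then $A^*+4\sigma_0\le(1+C\rho)A$. So $\mathcal I\ge(1-C\rho)\sigma_0/A$. By \eqref{eq:sigma} and $\sigma_0\le3p$, \eqref{eq:net} is at least $(C_0-C)\rho p/A\ge\rho p/A$.
\end{itemize}
This proves \eqref{eq:logdrift}.

\emph{Step 4: iteration.} The form $U$ may be degenerate, so the first step needs a separate bound. Let $\|d\|=1$. As $Q\succeq I$, the map $J$ has a left inverse of norm at most $1$. Hence $U(x^+)\ge(y_1+\sqrt{B(1-B)}\,\phi_1)^2$, where $y_1$ depends only on $B$ and $\phi_1$ is a coordinate of $\phi$. This coordinate has a bounded density, so $\E\ln U(x^+)\ge-C'$. By scaling, $\E\ln U(x^+)\ge\ln\|d\|^2-C'$ for every $x$. Combine this with \eqref{eq:logdrift} and the positive definiteness of $U+\|d\|^2$ to get
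\[
\E\ln U(\tilde x_1)\ge\ln\|\tilde x_0\|^2-C' .
\]
In particular $U(\tilde x_1)>0$ almost surely, and \eqref{eq:logdrift} applies to all later steps. The gain in \eqref{eq:logdrift} is at least $c'\|d\|^2/\|x\|^2$. By \eqref{eq:observe}, the gains of two consecutive steps add up to at least a positive constant. Since $U(x)\le C'\|x\|^2$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}(a)}

\emph{An invariant neighbourhood.} Choose a ball around $\theta^*$ on which $\nabla^2f\succeq\lambda_1I/2$. Let $\Theta$ consist of the points of this ball where $f-f(\theta^*)$ is below a small positive level. We choose the level so that $\Theta$ lies in the ball of half the radius. A step from $\theta$ has length at most $\ell\|\theta-\theta^*\|$ and does not increase $f$. So the iterates never leave $\Theta$ once they are in it. This stays true if we shrink $\Theta$ by lowering the level.

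Let $\theta_t\in\Theta$ and $\gamma_t=\sqrt{f(\theta_t)-f(\theta^*)}$. Then $\|G_s-G\|\le C'\gamma_t$ for all $s\ge t$. Further, $\|g_t\|^2\ge\lambda_1\gamma_t^2$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:gamma}
\E[\gamma_{t+2}\mid\F_t]\le\sqrt{1-\eta p\lambda_1/2}\;\gamma_t .
\end{equation}
For strongly convex $f$, the same argument applies globally and shows that $\theta_t\to\theta^*$ almost surely.

\emph{Local attraction.} Take $m\ge2$ from Lemma~\ref{lem:contract}. If $\|x_t\|$ and $\gamma_t$ are small and the label is $\mu_1$, then Lemma~\ref{lem:coupling} gives
\[
\E[\|x_{t+m}\|\mid\F_t]\le\tfrac12\|x_t\|+C'\gamma_t .
\]
Put $\Phi_t=\|x_t\|+C''\gamma_t$ with a large constant $C''$. By \eqref{eq:gamma}, there are $\eps>0$ and $\vartheta<1$ such that $\E[\Phi_{t+m}\mid\F_t]\le\vartheta\Phi_t$ whenever $\theta_t\in\Theta$, $\Phi_t\le\eps$ and the label is $\mu_1$. If also $\Phi_{t+m}\le\eps$, the label at time $t+m$ is again $\mu_1$, because $u$ has moved by only $O(\eps)$.

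Let $\mathcal O$ be the open set of states with $\|x\|<\eps/4$ and label $\mu_1$. Shrink $\Theta$ so that $C''\gamma_t\le\eps/4$ on it. Suppose that $\theta_t\in\Theta$ and that the state is in $\mathcal O$. By the maximal inequality for supermartingales, with conditional probability at least $1/2$ the sequence $(\Phi_{t+im})_i$ never exceeds $\eps$. On this event it is almost surely summable. Lemma~\ref{lem:coupling} controls the times in between. Hence $\Pr[X_s\to1\mid\F_t]\ge1/2$.

\emph{Accessibility.} Consider \eqref{eq:state} with all $G_t$ equal to $G$. We claim that from any state with $e\neq0$, some finite sequence of subspaces leads into $\mathcal O$. If $d=0$, then $w=e\ne0$, and the next state $(u,0)$ has $d\neq0$. So assume $d\ne0$. As $1\le P<n$, the possible values of $z$ fill the sphere $\{z\perp u:\ls z,d-z\rs=0\}$, which affinely spans $u^\perp$. After the parameter update along $u+z$, the gradient is proportional to $u+d-G(u+z)$. Its component along a unit eigenvector $v$ of $\mu_1$ is
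\[
\ls v,u+d\rs-\mu_1\ls v,u+z\rs .
\]
This is non-constant in $z$ unless $v=\pm u$, in which case it equals $\pm(1-\mu_1)$. So we can choose $z$ to make it non-zero. From then on choose $z=d$, which is exact gradient descent. Then $e=0$, and $u$ follows the power method for $I-G\succ0$. It converges to an eigenvector of $\mu_1$, and the claim follows.

Fix $0<a<1/4$. The states with $Y\in[a,3/4]$ form a compact set. The transition \eqref{eq:state} is a continuous function of the state, $G_t$ and $\Xi_{t+1}$ wherever $(u_t,\Xi_{t+1})$ has full rank, and $\Xi_{t+1}$ has a positive density. So the claim extends from each state to a neighbourhood of that state, to an open set of sequences $\Xi$, and to all $G_t$ close to $G$. By a finite cover, after shrinking $\Theta$ there is $\pi>0$ with
\begin{equation}\label{eq:access}
\Pr[X_s\to1\mid\F_t]\ge\pi\qquad\text{whenever }\theta_t\in\Theta\text{ and }Y_t\in[a,3/4].
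\end{equation}

\emph{Conclusion.} Consider the event that $\theta_t\to\theta^*$ and $Y_t\ge4a$ infinitely often. By \eqref{eq:beta}, on this event $\sin^2\angle(g_{t+1},\zeta_t)\ge4a$ infinitely often. By the conditional Borel--Cantelli lemma, almost surely $B_{t+1}\in[1/4,3/4]$ at infinitely many of these times. Then $Y_{t+1}\in[a,3/4]$, so \eqref{eq:access} applies infinitely often. But by L\'evy's zero--one law, $\Pr[X_s\to1\mid\F_t]\to0$ almost surely on this event. Hence the event is null. Letting $a\to0$ along a sequence shows that $X_t\to1$ almost surely on $\{\theta_t\to\theta^*\}$. Finally,
\[
g_{t+1}=(I-G)g_t+(G-G_t)g_t+G_t(g_t-\zeta_t)=(I-G)g_t+o(\|g_t\|),
\]
which gives the bound on $\|g_{t+1}\|/\|g_t\|$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}(b)}

Now $G_t=G$, so that $e_t=w_t+(1-h_t)d_t$. We start with two observations.

First, almost surely $x_t\ne0$ for all $t$. Indeed, $e_0\neq0$ by the assumption on $\zeta_{-1}$. If $x_{t+1}=0$, then $d_t=0$ because $B_{t+1}<1$. So $u_{t+1}=u_t$ and $e_t=w_t=w_{t+1}=0$.

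Second, $X_t\to1$ almost surely implies $x_t\to0$. Indeed, $Y_{t+1}=(1-B_{t+1})\|d_t\|^2/(1+\|d_t\|^2)$. By the conditional Borel--Cantelli lemma, $Y_t\to0$ forces $d_t\to0$. As also $e_t\to0$, we get $w_t\to0$.

It remains to show $\Pr[x_t\to0]=0$. By Lemma~\ref{lem:expand}, we can fix $m$ with $\E\ln(\|\tilde x_m\|/\|\tilde x_0\|)\ge2$ for all eigenvalues and all $\tilde x_0\neq0$. Let $\|x_t\|\le\eps$ with $\eps$ small, and put $Z=\ln(\|x_{t+m}\|/\|x_t\|)$. During these $m$ steps $\|d_s\|\le1$, so \eqref{eq:state} gives
\[
\|d_s\|\le\sqrt{2/(1-B_{s+1})}\;\|e_{s+1}\|,\qquad\|w_s\|\le\|w_{s+1}\|+C'\|d_s\|,\qquad\|e_s\|\le\|w_s\|+\|d_s\| .
\]
Thus $\|x_{s+1}\|\ge c'\sqrt{1-B_{s+1}}\,\|x_s\|$. Lemma~\ref{lem:coupling} gives $Z\le C'$. Therefore
\[
|Z|\le Z^*:=C'-\frac12\sum_{i=1}^m\ln(1-B_{t+i}).
\]
The variable $Z^*$ is independent of $\F_t$, its law does not depend on $t$, and $\E e^{Z^*/2}<\infty$. The function $y\mapsto\max\{\ln y,-a\}$ is $e^a$-Lipschitz. So Lemma~\ref{lem:coupling}, with $\gamma=0$, implies for every $a>0$ that
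\[
\E[Z\mid\F_t]\ge2-C'e^a\eps-\E\max\{Z^*-a,0\}.
\]
Choose $a$ large and then $\eps$ small, so that the right side is at least $1$. For a small enough $\alpha\in(0,1/4]$ we obtain
\[
\E[e^{-\alpha Z}\mid\F_t]\le1-\alpha+\alpha^2\,\E\bigl[(Z^*)^2e^{Z^*/4}\bigr]\le1 .
\]
Fix $t$ and condition on $\F_t$. The process $(\|x_{t+im}\|^{-\alpha})_i$, stopped when $\|x_{t+im}\|$ first exceeds $\eps$, is a non-negative supermartingale. It is therefore almost surely bounded. So the event that $\|x_s\|\le\eps$ for all $s\ge t$ and $x_s\to0$ is null. A union over $t$ completes the proof. \qed

\section{Two Logarithmic Inequalities}

The following two estimates were used in Lemma~\ref{lem:expand}.

\begin{lemma}\label{lem:sphere}
Let $\phi$ be uniform on the unit sphere of $\R^k$. Let $J$ be a linear map on $\R^k$ with $\|J\|^2\le q$ and $W=\tr J^\top J>2q$. Then, for all $y\ne0$ and $\tau\ge0$,
\[
\E\ln\|y+\tau J\phi\|^2\ge\ln\|y\|^2+\Bigl(1-\frac{2q}W\Bigr)\ln\Bigl(1+\frac{\tau^2W}{k\|y\|^2}\Bigr).
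\]
\end{lemma}

\begin{proof}
For $\eps>0$, let $\psi(x)=\ln(\eps+\|y+Jx\|^2)$. Its Laplacian is at least $(2W-4q)/(\eps+\|y+Jx\|^2)$. The average of $\|y+Jx\|^2$ over the ball of radius $\tau$ is at most $\|y\|^2+\tau^2W/k$. By the divergence theorem, the derivative of $\E\psi(\tau\phi)$ in $\tau$ is $\tau/k$ times the average of the Laplacian over this ball. So Jensen's inequality gives
\[
\frac{\mathrm d}{\mathrm d\tau}\E\psi(\tau\phi)\ge\frac{(2W-4q)\,\tau/k}{\eps+\|y\|^2+\tau^2W/k}.
\]
Integrate in $\tau$ and let $\eps\to0$.
\end{proof}

\begin{lemma}\label{lem:betalog}
Let $n\ge4$, $1\le P\le n/2$ and $B\sim\mathrm{Beta}(\frac P2,\frac{n-P}2)$. There is an absolute constant $C$ such that for all real $s$
\[
\E\ln|1+s(B-p)|\ge-C\min\{1,\,s^2\operatorname{Var}B\}.
\]
\end{lemma}

\begin{proof}
Let $Z=(B-p)/\sqrt{\operatorname{Var}B}$ and $\ln_-y=\max\{-\ln y,0\}$. We first note that
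\[
\E Z^4\le C,\qquad\sup_{x\in\R}\E\bigl[(\ln_-|Z-x|)^2\bigr]\le C .
\]
For $P\ge2$, the variable $Z$ is log-concave with mean $0$ and variance $1$. Such a variable has density at most $1$ and a fourth moment bounded by an absolute constant, see \cite[Section 5]{lovasz}. For $P=1$, the variable $nB$ has variance in $[1,2]$, fourth moment at most $105$, and density at most $x^{-1/2}$ at $x$. In both cases the two bounds follow.

It suffices to show $\E\ln|1+sZ|\ge-C\min\{1,s^2\}$. For $|s|\ge1$, use $\ln|1+sZ|\ge-\ln_-|Z+1/s|$. For $0<|s|<1$, use
\[
\ln|1+sZ|\ge sZ-s^2Z^2-\mathbf 1_{\{|sZ|>1/2\}}\bigl(\ln(1/|s|)+\ln_-|Z+1/s|\bigr).
\]
The event in the indicator has probability at most $Cs^4$. By the Cauchy--Schwarz inequality, the right side has expectation at least $-s^2-Cs^4\ln(1/|s|)-Cs^2\ge-Cs^2$.
\end{proof}

\end{document}
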